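# The Squeezing Function Determines the Sample Complexity of Algorithm Selection Using Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In neural algorithm selection, a network reads a problem instance, and a squeezing function turns its $\ell$ outputs into the parameters of an algorithm. Cheng, Khalife, Fiedorowicz and Basu bounded the pseudo-dimension of this learning problem for ReLU networks squeezed by the clipped ReLU. At fixed depth, their bound is nearly linear in the number $W$ of weights. We determine how far it extends: it holds for a piecewise analytic squeezing function if and only if that function is piecewise rational. For every other such function, including the sigmoid, the pseudo-dimension and the number of samples needed by any learner can be $\Omega(W^2)$ where the clipped ReLU gives $\Theta(W\log W)$. One hidden layer of ten neurons suffices. The lower bound is tight for algebraic squeezing functions, and for the sigmoid it has the optimal asymptotic dependence on the degree of the score. We also realize the separation with branch-and-cut tree sizes.

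## 1 Background and motivation

An algorithm with tunable parameters can be adapted to an application by trying it on sample instances. Data-driven algorithm design asks how large the sample must be [12, 2]. Cheng, Khalife, Fiedorowicz and Basu [10] let the parameters depend on the instance. A neural network maps the instance to $\mathbf y\in\mathbb R^\ell$, and a *squeezing function* $\sigma:\mathbb R\to[0,1]$, applied coordinatewise, brings $\mathbf y$ into the parameter box.

Suppose that on each instance the score is piecewise polynomial in the parameters, with $\Gamma$ boundaries of degree $\gamma$ and pieces of degree $\lambda$. For networks with $L$ hidden layers, $U$ hidden neurons and $W$ weights, two pseudo-dimension bounds are proved in [10]. Linear threshold networks with sigmoid squeezing give $O(W\log(U\Gamma\gamma(\lambda+1)))$. ReLU networks with clipped ReLU squeezing give $O(\Phi)$, where
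$$\Phi:=LW\log(U+\ell)+W\log(\Gamma\gamma(\lambda+1)).$$

Neither theorem covers a ReLU network with sigmoid outputs, which is a standard way to predict numbers in $[0,1]$. The squeezing function is applied once and has no trainable weights, so one might expect $O(\Phi)$ to hold here as well. We show that it does not, and we identify the squeezing functions for which it does.

| Squeezing function | Ten hidden neurons, $\ell$ inputs, $\Gamma=1$, $\gamma=\ell$, $\lambda=0$ | Fixed network, $\gamma\to\infty$ |
|---|---|---|
| Piecewise rational (clipped ReLU, softsign) | $\Theta(W\log W)$ | $\Theta(W)\log\gamma$ |
| Other piecewise algebraic (rescaled $y/\sqrt{1+y^2}$) | $\Theta(W^2)$ | $\Theta(W)\log\gamma$ |
| Sigmoid | $\Omega(W^2)$ | $\Theta(W\ell)\log\gamma$ |
| Any transcendental (rescaled arctangent, Gaussian CDF) | $\Omega(W^2)$ | $\Omega(W\ell)\log\gamma$ |

*Table 1: Worst-case pseudo-dimension for piecewise analytic $\sigma$ other than step functions. Networks are admissible in the sense of Definition 2.1, and constants may depend on $\sigma$.*

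### 1.1 Applications in branch-and-cut methods

Learning to choose cutting planes is the main application of this framework. Three results are particularly relevant.

1. Balcan, Prasad, Sandholm and Vitercik [4] showed that tree size is piecewise constant in the multipliers of Chvátal–Gomory (CG) cuts. The bounds of [10] for multipliers predicted by a network build on this.
2. Cheng and Basu [9] gave upper bounds for sequential policies with piecewise polynomial scoring functions.
3. Khalife and Lodi [15] proved that learning CG cuts with ReLU networks can require $\Omega(\overline WL\log(\overline W/L)/\epsilon)$ samples, where $\overline W\le W$. Their bound allows sigmoid squeezing. It derives from the VC dimension of the ReLU network, so at fixed depth and accuracy it is at most of order $W\log W$.

**Our approach and results.** A ReLU network can store $\Omega(W)$ real numbers and send any one of them, say $\theta$, to all outputs at different scales. Unless $\sigma$ is piecewise rational, the scales can be chosen so that the $2^\ell$ square-free products of the squeezed outputs are linearly independent functions of $\theta$. Polynomials of degree $\ell$ can then read $\ell$ bits from each stored number.

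Section 2 states the resulting bounds. Section 3 applies them to randomized cut selection on integer programs of polynomial size, and to deterministic cut aggregation on larger programs.

**Comparison with prior work on lower bounds.** Reading many bits from one weight is the classical source of VC dimension lower bounds [16, 6, 5]. There the network extracts the bits, and a quadratic bound needs depth nearly linear in $W$. Here the squeezing function and the score extract them together. Sontag [19] designed a particular analytic activation with infinite VC dimension. Our lower bound applies to every non-rational piecewise analytic function.

Counting independent monomials is a standard way to produce many zeros, and the related sharpness question for Khovanskii's bound is studied in [8]. Logarithmic dependence on the degree and the number of pieces is known to be necessary in piecewise polynomial tuning [18]. We include such a term to make our bounds match. Our upper bound for the sigmoid follows the method of Karpinski and Macintyre [14], which was brought to algorithm design in [3]. The new contributions are the extra factor $\ell$, the characterization of when it occurs, and the matching upper bound in the algebraic case.

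## 2 Formal statement of results

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. As in [10], $\operatorname{sgn}(x)$ is $1$ for $x\ge0$ and $0$ otherwise. Constants in $O_\sigma(\cdot)$ may depend on $\sigma$. All other constants are absolute unless we say otherwise.

### 2.1 Preliminaries

**Definition 2.1 (Networks).** A ReLU network with architecture $[w_0,w_1,\dots,w_L,\ell]$, where $w_0=d$ and $L\ge1$, has $L$ fully connected hidden layers followed by a linear map. Its output on $\mathbf x\in\mathbb R^d$ with weights $\mathbf w$ is $N(\mathbf x,\mathbf w)\in\mathbb R^\ell$. Put
$$U=\sum_{i=1}^Lw_i,\qquad W'=\sum_{i=1}^L(w_{i-1}+1)w_i,\qquad W=W'+\ell w_L.$$
The architecture is *admissible* if $w_0,\dots,w_L\ge10$ and $W'\ge W/2$. The latter condition holds whenever $\ell\le w_{L-1}$.

**Definition 2.2 (Selection problems).** A *problem* consists of an instance set $\mathcal I$, an encoder $\operatorname{Enc}:\mathcal I\to\mathbb R^d$, and a score $S:\mathcal I\times[0,1]^\ell\to[0,B]$. Let $\Gamma,\gamma\ge1$ and $\lambda\ge0$ be integers. The problem has *type* $(\Gamma,\gamma,\lambda)$ if each instance $I$ has at most $\Gamma$ polynomials of degree at most $\gamma$ such that, on each set where their signs are fixed, $S(I,\cdot)$ is a polynomial of degree at most $\lambda$. The associated hypothesis class is
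$$\mathcal F^S_\sigma=\{I\mapsto S(I,\sigma(N(\operatorname{Enc}(I),\mathbf w))):\mathbf w\in\mathbb R^W\}.$$

The *pseudo-dimension* $\operatorname{Pdim}(\mathcal F)$ is the supremum of those $t$ for which there are instances $I_1,\dots,I_t$ and thresholds $s_1,\dots,s_t$ such that $(\operatorname{sgn}(f(I_j)-s_j))_{j\in[t]}$ takes all $2^t$ values as $f$ ranges over $\mathcal F$. For a given architecture and type, $\operatorname{pd}(\sigma)$ denotes the supremum of $\operatorname{Pdim}(\mathcal F^S_\sigma)$ over all problems of that type. Theorem 2.6 of [10] states that $\operatorname{pd}(\sigma)=O(\Phi)$ for $\sigma(y)=\min\{\max\{0,y\},1\}$.

A *learner* knows $S$, receives i.i.d. instances, and returns weights. The *sample complexity* is the least sample size at which some learner, for every distribution, comes within $\epsilon$ of the best expected score in $\mathcal F^S_\sigma$ with probability at least $1-\delta$. It is
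$$O\!\left(\frac{B^2}{\epsilon^2}\Big(\operatorname{Pdim}(\mathcal F^S_\sigma)\log\frac B\epsilon+\log\frac1\delta\Big)\right)$$
by [1, Chapter 19]. A large pseudo-dimension does not by itself imply a large sample complexity, so we prove lower bounds for both.

**Definition 2.3 (Degree of a squeezing function).** A function $\sigma:\mathbb R\to[0,1]$ is *piecewise analytic* if it is real analytic outside a finite set. The *degree* of one of the resulting open intervals is the least $z$-degree of a nonzero $P\in\mathbb R[y,z]$ with $P(y,\sigma(y))=0$ on that interval. It is $\infty$ if there is no such $P$. We let $D=D(\sigma)$ be the largest of these degrees.

Thus $D=1$ means that $\sigma$ is piecewise rational, and $D<\infty$ means that it is piecewise algebraic. The sigmoid $1/(1+e^{-y})$ has $D=\infty$.

### 2.2 Our results

Put $g=\max\{\gamma,\lambda\}$ and
$$K_D(\ell,g)=\big|\{\mathbf e\in\mathbb Z_{\ge0}^\ell:\ e_i<D\text{ for all }i,\ \ e_1+\dots+e_\ell\le g\}\big|.$$
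Then $K_1=1$, $K_D\ge2^{\min\{\ell,g\}}$ for $D\ge2$, and $K_\infty=\binom{\ell+g}{\ell}$.

**Theorem 2.4.** Let $\sigma$ be piecewise analytic of degree $D$, with at least one nonconstant piece. For every admissible architecture and every type,
$$\operatorname{pd}(\sigma)=\Omega\big(W\log K_D(\ell,g)+W\log(\Gamma\gamma(\lambda+1))\big).$$
Moreover, there is a problem of type $(1,\gamma,0)$ whose sample complexity, for all $\epsilon<B/64$ and $\delta<1/64$, is
$$\Omega\Big(\frac{B^2}{\epsilon^2}\,W\log K_D(\ell,\gamma)\Big).$$

**Theorem 2.5.** For every architecture and every type, the following hold.

1. If $\sigma$ is piecewise analytic with $D<\infty$, then $\operatorname{pd}(\sigma)=O_\sigma(\Phi+W\ell\log D)$.
2. If $\sigma$ is the sigmoid, then $\operatorname{pd}(\sigma)=O(\Phi+W\ell\log g+W^2\ell^2)$.

For $D<\infty$ and $g\ge\ell$, the two theorems agree up to constants depending on $\sigma$ and the additive term $LW\log(U+\ell)$. That term is already nearly optimal for the ReLU network alone [5]. The theorems give all entries of Table 1, and the following characterization.

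**Corollary 2.6.** For piecewise analytic $\sigma$, the following are equivalent.

1. $\sigma$ is piecewise rational.
2. $\operatorname{pd}(\sigma)=O_\sigma(\Phi)$ for all architectures and types.
3. $\operatorname{pd}(\sigma)=o(W^2)$ as $\ell\to\infty$, for the architecture $[\ell,10,\ell]$ and the type $(1,\ell,0)$.

All three fail if $\sigma$ is nonconstant, monotone and $C^\infty$.

## 3 Application to branch-and-cut

### 3.1 Preliminaries

We consider integer linear programs (ILPs)
$$\max\{\mathbf c^{\mathsf T}\mathbf x:A\mathbf x\le\mathbf b,\ \mathbf x\ge0,\ \mathbf x\in\mathbb Z^n\}$$
with rational constraints. A CG cut is an inequality $\lfloor\mathbf u^{\mathsf T}A\rfloor\mathbf x\le\lfloor\mathbf u^{\mathsf T}\mathbf b\rfloor$ with multipliers in $[0,1]$. Taking $\mathbf u=0$ gives the *void* cut.

Cuts are added at the root. The solver then branches on fractional variables, using any fixed deterministic rules for selecting nodes and variables. The *tree size* is the number of nodes, capped at an integer $B\ge2$. In our lower bounds, the encoder returns the first $d$ objective coefficients.

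### 3.2 Learnability of randomized cut selection

Let an instance be an ILP with $\ell$ pairs $(C_i^0,C_i^1)$ of candidate CG cuts. Given $\mathbf p\in[0,1]^\ell$, draw independent bits with $\Pr[z_i=1]=p_i$ and add the cuts $C_i^{z_i}$. If every $C_i^0$ is void, this policy keeps each cut of a pool with its predicted probability.

Let $T$ be the resulting tree size. We consider its mean and its median,
$$S_{\rm mean}=\mathbb E[T],\qquad S_{\rm med}=\min\{\tau:\Pr[T\le\tau]>1/2\}.$$

**Proposition 3.1.** Let $\ell\ge8$.

1. If $\sigma$ is piecewise rational, then over all instances, and for any encoder,
$$\operatorname{Pdim}(\mathcal F_\sigma^{S_{\rm mean}})=O_\sigma(LW\log(U+\ell)),\qquad \operatorname{Pdim}(\mathcal F_\sigma^{S_{\rm med}})=O_\sigma(LW\log(U+\ell)+W\log B).$$
2. For the sigmoid and any admissible architecture, both pseudo-dimensions are $\Omega(W\ell)$. For $\epsilon<(B-1)/64$ and $\delta<1/64$, the sample complexity of $S_{\rm med}$ is $\Omega(B^2W\ell/\epsilon^2)$. These bounds hold already for 0/1 programs with $O(\ell^2\log B+d)$ variables and constraints, and for integer network weights of $O(\ell+\log W)$ bits.
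3. The pseudo-dimension lower bounds also hold when every $C_i^0$ is void.

There are only $2^{O(W(\ell+\log W))}$ networks with weights of this length. For that class, the bounds in part 2 are therefore tight when $\ell\ge\log W$ and $\delta$ is constant.

### 3.3 Learnability of cut aggregation

Now let an instance carry any number of pairs $(C^0,C^1)$ of CG cuts, each with a label $i\in[\ell]$. Given $\mathbf p$, the solver adds the valid inequality $(1-p_i)C^0+p_iC^1$ for each pair. This algorithm is deterministic, and its score is the tree size.

**Proposition 3.2.** For every $\gamma$, there is a family of such instances that forms a problem of type $(1,\gamma,0)$ and has the following property. For every piecewise analytic $\sigma$ and every admissible architecture, the pseudo-dimension is $\Omega(W\log K_D(\ell,\gamma))$. For $\epsilon<(B-1)/64$ and $\delta<1/64$, the sample complexity is $\Omega(B^2\epsilon^{-2}W\log K_D(\ell,\gamma))$. The programs have $O\big(\binom{\ell+\gamma}{\ell}\log B+d\big)$ variables.

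Thus the dichotomy of Corollary 2.6 already occurs for branch-and-cut tree sizes.

## 4 Discussions and open questions

The results explain the pairing of activations and squeezing functions in [10]. In a threshold network, each output is a sum of weights, so its sigmoid is rational in the exponentials of those weights. A ReLU network passes a real number to its outputs, and then only piecewise rational squeezing preserves the bound. If a strictly increasing, differentiable function is wanted, the softsign $\frac12(1+y/(1+|y|))$ retains the guarantee $O(\Phi)$.

The lower bounds are worst-case statements. They use very small differences between parameter vectors, instances that share an encoding, and infeasible ILPs. For $S_{\rm mean}$, it is only the pseudo-dimension that is large. A learner can attach independent logistic variables $\xi_i$ to each sampled instance and put $z_i=\operatorname{sgn}(y_i-\xi_i)$. Applying the softsign to both sides of each comparison gives a problem of type $(\ell,1,0)$ with the same expected score, to which Theorem 2.5 applies.

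Two questions remain for the sigmoid. When $\gamma=\ell$, our bounds leave a gap between $W\ell$ and $W^2\ell^2$. When $\gamma=1$ and $\lambda=0$, as for a single CG cut, we have $K_\infty=\ell+1$, and we do not know whether $O(\Phi)$ holds.

## References

[1] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm and E. Vitercik. How much data is sufficient to learn high-performing algorithms? STOC, 2021.

[3] M.-F. Balcan, A. T. Nguyen and D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367.

[4] M.-F. Balcan, S. Prasad, T. Sandholm and E. Vitercik. Sample complexity of tree search configuration: cutting planes and beyond. NeurIPS, 2021.

[5] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

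[6] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[7] S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. *Proc. AMS*, 2005.

[8] T. Bickerton, J. Harrison, O. Hornakova, D. Le-Mar, A. Natarajan and N. Potter. Parameterwise sharpness of Khovanskii's Bezout-type bound for Pfaffian functions. arXiv:2606.24373.

[9] H. Cheng and A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636.

[10] H. Cheng, S. Khalife, B. Fiedorowicz and A. Basu. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. NeurIPS, 2024. arXiv:2402.02328.

[11] A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, 2004.

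[12] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. ITCS, 2016.

[13] R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 1974.

[14] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.

[15] S. Khalife and A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. ICLR, 2026. arXiv:2506.00252.

[16] P. Koiran and E. Sontag. Neural networks with quadratic VC dimension. *JCSS*, 1997.

[17] U. Kortenkamp, J. Richter-Gebert, A. Sarangarajan and G. Ziegler. Extremal properties of 0/1-polytopes. *Discrete & Computational Geometry*, 1997.

[18] A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

[19] E. Sontag. Feedforward nets for interpolation and classification. *JCSS*, 1992.

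[20] C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. NeurIPS, 2019.

## A Auxiliary lemmas

We use five published facts.

**(F1)** [1, Theorem 5.2]. For $\epsilon,\delta<1/64$, agnostically learning a binary class of VC dimension $n$ requires $\Omega(n/\epsilon^2)$ samples.

**(F2)** [5, Section 4], as stated in [10, Lemma A.4]. Given $t>LW$ inputs $\mathbf x^j$, the space $\mathbb R^W$ is covered by at most $2^L(2etU/W)^{LW}$ sets, on each of which every $N(\mathbf x^j,\cdot)$ is a polynomial map of degree at most $L+1$.

**(F3)** [7]. Given $s\ge W$ polynomials of degree at most $\Delta\ge1$ on $\mathbb R^W$, a *cell* is a connected component of a set obtained by prescribing a sign in $\{-,0,+\}$ for each of them. There are at most $(O(s\Delta/W))^W$ cells.

**(F4)** [1, Theorem 7.6]. Let $F_1,\dots,F_s$ be smooth functions on $\mathbb R^W$, with $s\ge W$. Suppose that every set defined by at most $W$ equations $F_i=\text{constant}$ has at most $C$ connected components. Then $(\operatorname{sgn}F_i)_{i\in[s]}$ takes at most $C(es/W)^W$ values.

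**(F5)** Khovanskii's bound; see [11, Corollary 3.3]. Let $y_1,\dots,y_q$ be polynomials of degree at most $\alpha\ge1$ on $\mathbb R^W$. The common zero set of polynomials of degree at most $\beta\ge1$ in $e^{y_1},\dots,e^{y_q}$ has at most $2^{q^2+1}(2W(\alpha+\beta))^{W+q}$ connected components.

The first lemma is a memorization result in the spirit of [20]. We prove a version that covers every admissible architecture.

**Lemma A.1.** For every admissible architecture, there are $m\ge W/48$ distinct points $\mathbf x^1,\dots,\mathbf x^m\in\mathbb Z^d$ with the following property. For all $\mathbf a,\mathbf b\in\mathbb R^\ell$ and $\theta_1,\dots,\theta_m\ge0$, some $\mathbf w$ satisfies
$$N(\mathbf x^j,\mathbf w)=\theta_j\mathbf a+\mathbf b\qquad\text{for all }j\in[m].$$
If these data are integers of absolute value at most $M\in\mathbb Z_{\ge1}$, the weights can be taken to be integers of absolute value $O(MW)$.

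*Proof.* Regard the input as layer $0$. For $i\in[L]$, put
$$h_i=w_{i-1}-5\ge(w_{i-1}+1)/3,\qquad k_i=\lfloor(w_i-4)/2\rfloor\ge w_i/4.$$
Then $\sum_ih_ik_i\ge W'/12$. Choose $E$ to be the even or the odd indices in $[L]$, so that $m:=\sum_{i\in E}h_ik_i\ge W/48$. For each $i\in E$ we store an $h_i\times k_i$ table in layers $i-1$ and $i$. No layer serves two tables.

Choose disjoint intervals $R_i\subseteq[W]$ of $h_i$ consecutive integers. Index the points and the numbers $\theta$ by pairs $(\rho,\kappa)\in\bigcup_{i\in E}R_i\times[k_i]$. In every layer, three units carry $\rho$, $\kappa$ and a running total that starts at $0$. These values are nonnegative, so the ReLU preserves them.

Fix $i\in E$. The other $h_i+2$ units of layer $i-1$ hold the values $(\rho-s)_+$, where $s$ ranges over $R_i$ extended by one integer at each end. If $i=1$, these values are coordinates of the input point. They do not depend on $\theta$, $\mathbf a$ or $\mathbf b$. For integers $\rho$ and $s$,
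$$\mathbf 1[\rho=s]=(\rho-s+1)_+-2(\rho-s)_++(\rho-s-1)_+.$$
Hence every function of $\rho$ supported on $R_i$ is a linear combination of these units.

For $s\in[k_i]$, let $f_s(\rho)=\theta_{\rho,s}-\theta_{\rho,s-1}$ on $R_i$, with $\theta_{\rho,0}=0$, and let $f_s=0$ elsewhere. Take $M\ge\max\theta$, so that $|f_s|\le M$. In layer $i$, use the two units
$$\big(f_s(\rho)+M(2\kappa-2s+1)\big)_+\qquad\text{and}\qquad\big(M(2\kappa-2s+1)\big)_+.$$
Their difference is $f_s(\rho)$ if $s\le\kappa$, and $0$ otherwise. The sum of these differences over $s$ is $\theta_{\rho,\kappa}$ if $\rho\in R_i$, and $0$ otherwise. The next affine map adds this sum to the running total.

Layer $i$ uses $2k_i+3<w_i$ units. In particular, layer $L$ always has a spare unit, which we make equal to $1$. The final linear map outputs $\mathbf a$ times the total, plus $\mathbf b$. Unused weights and input coordinates are zero. The claim about integer weights follows from the formulas. ∎

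Call functions $f_1,\dots,f_r:[0,1]^\ell\to\mathbb R$ *$\sigma$-independent* if there are $\mathbf a,\mathbf b\in\mathbb R^\ell$ such that, for every $\xi\in\{\pm1\}^r$, some $\theta\ge0$ satisfies $\xi_sf_s(\sigma(\theta\mathbf a+\mathbf b))>0$ for all $s$. For such functions, Lemma A.1 gives:
$$\text{for every }\xi\in\{\pm1\}^{m\times r}\text{ there is }\mathbf w\text{ with }\ \xi_{js}\,f_s(\sigma(N(\mathbf x^j,\mathbf w)))>0\ \text{ for all }j,s.\tag{1}$$

**Lemma A.2.** Let $f_1,\dots,f_r$ be $\sigma$-independent, and let $0\le B_0<B$. Suppose that for all $j\in[m]$, $s\in[r]$ and $\xi\in\{\pm1\}$ there is an instance $I_{j,s,\xi}$ with encoding $\mathbf x^j$, whose score is $B_0$ when $\xi f_s(\mathbf p)>0$ and $B$ otherwise. Then the pseudo-dimension is at least $mr$. For $\epsilon<(B-B_0)/64$ and $\delta<1/64$, the sample complexity is $\Omega(mr(B-B_0)^2/\epsilon^2)$.

*Proof.* By (1), the instances $I_{j,s,+1}$ are pseudo-shattered.

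For the second claim, identify $I_{j,s,\xi}$ with the example $(j,s)$ carrying the label $\xi$, and normalize scores to $(S-B_0)/(B-B_0)$. To $\mathbf w$ associate the classifier that returns $+1$ on $(j,s)$ exactly when $f_s(\sigma(N(\mathbf x^j,\mathbf w)))>0$.

Whenever this classifier errs, the normalized score is $1$. So its error is at most the expected normalized score of $\mathbf w$. Conversely, by (1), the error of any classifier on $[m]\times[r]$ equals the expected normalized score of some network. The two optimal values therefore coincide. A learner with excess score $\epsilon$ thus yields an agnostic learner, with excess error $\epsilon/(B-B_0)$, for the class of all classifiers on $mr$ points. Apply (F1). ∎

The next lemma is where the degree of $\sigma$ enters the lower bound.

**Lemma A.3.** Let $\sigma$ be piecewise analytic of degree $D$. For all $\ell\ge1$ and $g\ge0$, there are $\lfloor\log K_D(\ell,g)\rfloor$ polynomials of degree at most $g$, with rational coefficients, that are $\sigma$-independent.

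*Proof.* Choose $y_0$ inside a piece of degree $D$. Put $f(\tau)=\sigma(y_0+\tau)$ and $k=\min\{D-1,g\}$.

We claim that if $v_1,\dots,v_n$ are linearly independent analytic germs at $0$, then for all sufficiently large $a$ the germs
$$v_j(\theta)f(a\theta)^e,\qquad j\in[n],\quad 0\le e\le k,$$
are linearly independent. The claim depends only on the span of the $v_j$. By Gaussian elimination, we may assume that $v_j(\theta)=\theta^{n_j}+O(\theta^{n_j+1})$ with distinct exponents $n_j$. Substitute $\theta=\tau/a$ and multiply by $a^{n_j}$. As $a\to\infty$,
$$a^{n_j}v_j(\tau/a)f(\tau)^e\longrightarrow\tau^{n_j}f(\tau)^e$$
in every Taylor coefficient.

The limiting germs are linearly independent. Indeed, a dependence would be a nonzero polynomial relation of degree less than $D$ in $f$, and by analyticity it would hold on the whole piece. Hence some $n(k+1)\times n(k+1)$ matrix of their Taylor coefficients is nonsingular. The corresponding matrix is then nonsingular for all large $a$, which proves the claim.

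Apply the claim $\ell$ times, starting from the constant germ $1$. This gives $a_1,\dots,a_\ell$ such that the products $\prod_if(a_i\theta)^{e_i}$ with $0\le e_i\le k$ are linearly independent. Exactly $K=K_D(\ell,g)$ of them have total degree at most $g$. By analyticity, they are independent as functions on a short interval $[0,\eta]$. So there are $K$ points of this interval at which their evaluation matrix is nonsingular.

Put $\mathbf b=(y_0,\dots,y_0)$. Any values at these $K$ points can now be interpolated by $\psi(\sigma(\theta\mathbf a+\mathbf b))$ with $\deg\psi\le g$. Let $r=\lfloor\log K\rfloor$, index $2^r$ of the points by $\xi\in\{\pm1\}^r$, and choose $\psi_s$ to take the value $\xi_s$ at point $\xi$. A small perturbation makes the coefficients rational and preserves these signs. ∎

For the upper bounds, define a *test* to be a function $F(\mathbf w)=\psi(\sigma(\mathbf y(\mathbf w)))$, where $\deg\psi\le g$ and $\mathbf y:\mathbb R^W\to\mathbb R^\ell$ is polynomial of degree at most $L+1$. Let $\Pi(s)$ be the largest number of values of $(\operatorname{sgn}F_1,\dots,\operatorname{sgn}F_s)$ over all choices of $s$ tests.

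**Lemma A.4.** For $s\ge W$, we have $\Pi(s)\le(s/W)^{2W}2^H$, where

1. $H=O_\sigma(W\log(2\ell gL)+W\ell\log D)$ if $D<\infty$;
2. $H=O(W^2\ell^2+W\ell\log g)$ for the sigmoid.

*Proof.* *Part 1.* We can partition $\mathbb R$ into finitely many points and open intervals $J$ so that, on each part, $\sigma$ is continuous and $z=\sigma(y)$ satisfies a polynomial equation
$$c_J(y)z^D+(\text{terms of lower degree in }z)=0,$$
with $c_J$ nowhere zero on $J$. To do so, multiply each defining equation by a power of $z$, add the zeros of its leading coefficient to the breakpoints, and use $z^{D-1}(z-\sigma(\beta))$ at each breakpoint $\beta$. Write the companion matrix of this equation as $A_J(y)/c_J(y)$, where $A_J$ has polynomial entries. For $y\in J$, this matrix has the eigenvalue $\sigma(y)$.

The $s$ tests involve $s\ell$ coordinates $y_k(\mathbf w)$. The part containing each coordinate is determined by the signs of the polynomials $y_k-\beta$. By (F3), at most $(O_\sigma(s\ell L/W))^W$ assignments of parts occur. Fix one, and let $X$ be the set of weights that realize it.

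Consider a test $F$ with $\psi=\sum_{\mathbf e}\psi_{\mathbf e}\mathbf p^{\mathbf e}$ and assigned parts $J_1,\dots,J_\ell$. Form the $D^\ell\times D^\ell$ polynomial matrix
$$\sum_{\mathbf e}\psi_{\mathbf e}\bigotimes_{k=1}^\ell c_{J_k}(y_k)^{g-e_k}A_{J_k}(y_k)^{e_k}.$$
For $\mathbf w\in X$, a tensor product of eigenvectors shows that it has the eigenvalue
$$\widetilde F(\mathbf w)=F(\mathbf w)\prod_kc_{J_k}(y_k(\mathbf w))^g.$$
Its characteristic polynomial $\chi(\mathbf w,Z)$ is monic in $Z$. The other $D^\ell$ coefficients are polynomials in $\mathbf w$ of degree $O_\sigma(\ell gLD^\ell)$.

Take these coefficients for all $s$ tests, together with all polynomials $y_k-\beta$. By (F3), they have at most $(O_\sigma(s\ell^2gLD^{2\ell}/W))^W$ cells, and $X$ is a union of cells.

Each test has constant sign on each cell $Y\subseteq X$. To see this, note that each coefficient of $\chi$ vanishes everywhere or nowhere on $Y$. So on $Y$ we can write $\chi=Z^\mu\chi_1$, with $\mu$ fixed and $\chi_1(\mathbf w,0)\ne0$. Suppose $\widetilde F(\mathbf w^*)=0$ for some $\mathbf w^*\in Y$. By continuity, $\chi_1(\mathbf w,\widetilde F(\mathbf w))\ne0$ for all $\mathbf w\in Y$ near $\mathbf w^*$. Since $\widetilde F$ is a root of $\chi$, it must vanish at these points. The zero set of $\widetilde F$, which is also that of $F$, is therefore open and closed in $Y$. As $Y$ is connected and $F$ is continuous on it, the sign of $F$ is constant.

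Multiplying the number of assignments by the number of cells proves part 1.

*Part 2.* Multiplying a test by $\prod_k(1+e^{-y_k})^g$ preserves its sign and gives a polynomial of degree at most $\ell g$ in $\ell$ exponentials. Any $W$ of the resulting functions involve at most $W\ell$ exponentials. By (F5), we may apply (F4) with
$$\log C=O\big(W^2\ell^2+W\ell\log(2WL\ell g)\big)=O(W^2\ell^2+W\ell\log g),$$
where we used $L,\ell\le W$. ∎

The last lemma converts LP feasibility into tree size. It adapts Jeroslow's construction [13], which was used for CG cuts in [4].

**Lemma A.5.** Let a rational linear system define a polytope $Q\subseteq[-1,1]^\nu$ with no integer point. For any prescribed encoding, there is a 0/1 program with $O(\nu\log B+d)$ variables, obtained by an affine substitution for $\mathbf v\in Q$, with the following properties.

1. Each row $2\boldsymbol\alpha^{\mathsf T}\mathbf v\le\beta$ with integral $\boldsymbol\alpha,\beta$ yields the CG cut $\boldsymbol\alpha^{\mathsf T}\mathbf v\le\lfloor\beta/2\rfloor$.
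2. After any linear inequalities in $\mathbf v$ are added, the tree size is $1$ if no point of $Q$ satisfies them, and $B$ otherwise.

*Proof.* Let $h=\lceil\log B\rceil$, and substitute
$$v_k=\sum_{j=1}^{2h+2}x_{kj}-(h+1)$$
with binary variables $x_{kj}$. Add $d$ otherwise unused binary variables whose objective coefficients are the encoding. In a row as in property 1, the substitution shifts the right-hand side by an even integer. The multiplier $1/2$ therefore gives the stated cut.

If no point of $Q$ survives, the root LP is infeasible. Otherwise, fix a surviving point $\mathbf v$. It prescribes a sum in $[h,h+2]$ for each block of variables. Every such sum remains attainable after any $h$ variables are fixed to $0$ or $1$. Hence all nodes of depth at most $h$ have feasible LPs. The program has no integer solution, so none of these nodes can be pruned. The uncapped tree has more than $2^h\ge B$ nodes. ∎

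## B Proofs of main results

**Proof of Theorem 2.4.** Apply Lemma A.3 with degree $\gamma$ to obtain $\psi_1,\dots,\psi_r$. Define instances $I_{j,s,\xi}$ as in Lemma A.2, with $f_s=\psi_s$ and $B_0=0$. The score of $I_{j,s,\xi}$ depends only on $\operatorname{sgn}(-\xi\psi_s)$, so the problem has type $(1,\gamma,0)$. Lemma A.2 gives the sample complexity bound, and also
$$\operatorname{pd}(\sigma)\ge m\lfloor\log K_D(\ell,\gamma)\rfloor.$$

Next, let $\psi_1,\dots,\psi_r$ be any $\sigma$-independent polynomials of degree at most $\lambda$. Give instance $(j,s)$ the encoding $\mathbf x^j$ and the score $B/2+\eta\psi_s(\mathbf p)$, where $\eta>0$ is small enough to keep scores in $[0,B]$. By (1), these $mr$ instances are pseudo-shattered. Lemma A.3 allows $r=\lfloor\log K_D(\ell,\lambda)\rfloor$.

Since $\sigma$ has a nonconstant piece, $p_1=\sigma(y_0+\theta)$ takes infinitely many values over $\theta\ge0$, for a suitable $y_0$. Univariate interpolation in $p_1$ therefore also allows $r=\lfloor\log(\lambda+1)\rfloor$.

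Finally, any pattern of strict signs on at most $\Gamma\gamma+1$ distinct values of $p_1$ is realized by a signed product of at most $\Gamma\gamma$ linear factors. This gives $r=\lfloor\log(\Gamma\gamma+1)\rfloor$ products that are $\sigma$-independent. Write the $s$-th one as a product of at most $\Gamma$ polynomials of degree at most $\gamma$. Give instance $(j,s)$ the score $B$ if an even number of these polynomials are negative, and $0$ otherwise. By (1), the $mr$ instances are pseudo-shattered.

All four constructions have type $(\Gamma,\gamma,\lambda)$. The largest of the four bounds is at least their average, and $m\ge W/48$. ∎

**Proof of Theorem 2.5.** Suppose that $t>LW$ instances are pseudo-shattered. Fix one of the sets in (F2), and with it the polynomial maps that describe the network outputs. The boundary polynomials of the instances give at most $t\Gamma$ tests. Once their signs are fixed, so is the polynomial piece of each score, and the comparisons with the thresholds give $t$ more tests. Hence
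$$2^t\le2^L(2etU/W)^{LW}\,\Pi(t\Gamma)\,\Pi(t).$$
By Lemma A.4,
$$t\le(L+4)W\log(t/W)+O\big(LW\log(2U)+W\log\Gamma+H\big).$$
The first term is at most $t/2+O(LW\log(2L))$, and $L\le U$. So $t=O(LW\log(2U)+W\log\Gamma+H)$. Substitute the two values of $H$ and use $g\le\gamma(\lambda+1)$. ∎

**Proof of Corollary 2.6.** Theorem 2.5 with $D=1$ shows that 1 implies 2. For $\ell\ge10$, the architecture $[\ell,10,\ell]$ is admissible and has $W=20\ell+10$. For type $(1,\ell,0)$ it has $\Phi=O(W\log W)$, so 2 implies 3. If $D\ge2$, then some piece is nonconstant and $K_D(\ell,\ell)\ge2^\ell$. Theorem 2.4 then gives $\operatorname{pd}(\sigma)=\Omega(W\ell)=\Omega(W^2)$. So 3 implies 1.

Suppose now that $\sigma$ is piecewise rational and $C^\infty$. Adjacent pieces are bounded and have the same Taylor series at their common endpoint, so they are the same rational function. A bounded rational function on $\mathbb R$ has equal limits at $\pm\infty$. If it is also monotone, it is constant. ∎

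**Proof of Proposition 3.1.** *Part 1.* The expectation of any function of $\mathbf z$ is a polynomial of degree at most $\ell$ in $\mathbf p$. So $S_{\rm mean}$ has type $(1,1,\ell)$. The signs of $1/2-\Pr[T\le\tau]$ for $\tau\in[B]$ determine $S_{\rm med}$, which therefore has type $(B,\ell,0)$. Apply Theorem 2.5.

*Part 2.* We first construct independent polynomials with short descriptions. The construction uses the binary expansions of the points $(\alpha,\alpha^2)$, a device known from large planar projections of 0/1 polytopes [17].

Let $r=\lfloor(\ell-1)/3\rfloor$. Read $3r+1$ bits of $\mathbf z$ as an $r$-bit integer $\alpha$, a $2r$-bit integer $\beta$ and a single bit $\zeta$, and ignore the rest. Let $\alpha_s$ be the $s$-th bit of $\alpha$, and put
$$G_s(\mathbf z)=\begin{cases}\alpha_s&\text{if }\beta=\alpha^2,\\ \zeta&\text{otherwise,}\end{cases}\qquad f_s(\mathbf p)=\Pr[G_s(\mathbf z)=1]-\tfrac12.$$
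Define integer vectors $\mathbf a,\mathbf b$ by $\langle\mathbf a,\mathbf z\rangle=2\alpha$ and $\langle\mathbf b,\mathbf z\rangle=-\beta$.

For the sigmoid and $\mathbf p=\sigma(\mathbf y)$, the probability of $\mathbf z$ is proportional to $e^{\langle\mathbf y,\mathbf z\rangle}$. Take $\mathbf y=c(\theta\mathbf a+\mathbf b)$ with $c\ge1$. Then $\zeta$ is a fair bit, so the outcomes with $\beta\ne\alpha^2$ contribute zero to $f_s$ in total. Completing the square, $f_s(\mathbf p)$ is a positive multiple of
$$\sum_{\alpha=0}^{2^r-1}\Big(\alpha_s-\frac12\Big)e^{-c(\alpha-\theta)^2}.\tag{2}$$
Let $\theta\in\{0,\dots,2^r-1\}$. Since $2\sum_{k\ge1}e^{-k^2}<0.78$, the term $\alpha=\theta$ determines the sign of (2). So $f_s$ is positive if the $s$-th bit of $\theta$ is $1$, and negative otherwise. Hence $f_1,\dots,f_r$ are $\sigma$-independent. With $c=1$, Lemma A.1 realizes (1) with integer weights of absolute value $O(4^rW)$.

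We next express circuits through cuts. Let $F$ be a nonconstant monotone Boolean function, given by a circuit of AND and OR gates of fan-in two. Introduce a variable $v\in[0,1]$ for each input and each gate, and a further variable $u_i\in[0,1]$ for each input. Impose the following rows:

- $-2u_i\le-1$ and $v_i\ge2u_i-1$ at input $i$;
- $v\ge v'+v''-1$ at an AND gate with inputs $v',v''$;
- $v\ge v'$ and $v\ge v''$ at an OR gate;
- $v\le0$ at the output.

The cut associated with input $i$ is $-u_i\le-1$. Add the cuts of those inputs that are set to $1$. By induction, every true gate is forced to have $v=1$, so the system is infeasible if $F=1$. If $F=0$, it has a solution: give each $v$ its Boolean value, and let $u_i$ be $1$ on true inputs and $1/2$ on false ones. An integer solution of the original system would have every $u_i=1$, which is impossible because $F(\mathbf 1)=1$. By Lemma A.5, we obtain an ILP with CG cuts whose tree size is $1$ when $F=1$ and $B$ when $F=0$.

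Schoolbook squaring gives circuits of size $O(\ell^2)$ for $G_s$ and $1-G_s$. By De Morgan's laws, these become monotone circuits of size $O(\ell^2)$ in the literals $z_i$ and $\neg z_i$. Let $C_i^1$ and $C_i^0$ be the cuts of these two literals. Using $G_s$ for $\xi=+1$ and $1-G_s$ for $\xi=-1$, with encoding $\mathbf x^j$, we obtain instances $I_{j,s,\xi}$ of the stated size on which
$$T\in\{1,B\},\qquad\Pr[T=1]=\tfrac12+\xi f_s(\mathbf p).$$
The median is $1$ if $\xi f_s>0$ and $B$ otherwise, so Lemma A.2 applies with $B_0=1$. The mean is $(B+1)/2-(B-1)\xi f_s$, so by (1) the instances $I_{j,s,+1}$ are pseudo-shattered for this score too. Finally, $mr=\Omega(W\ell)$.

*Part 3.* Take $r=\lfloor(\lfloor\ell/2\rfloor-1)/3\rfloor$ and $k=3r+1$, and name $2k$ of the bits $z_1,z_1',\dots,z_k,z_k'$. Let $F_0$ be the monotone circuit for $G_s$, with $z_i'$ in place of $\neg z_i$. Define the monotone functions
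$$F_i=\operatorname{Majority}(z_i,z_i',F_{i-1}),\qquad i\in[k].$$
If $z_i=z_i'$ for some $i$, then $F_k$ is the common value of the last such pair. Otherwise $F_k=G_s(\mathbf z)$.

Let the network outputs for $z_i$ and $z_i'$ be $y_i$ and $-y_i$, where $\mathbf y=\theta\mathbf a+\mathbf b$. Each pair is then equally likely to be $(0,0)$ and $(1,1)$. Conditional on some pair agreeing, $F_k$ is therefore a fair bit. Conditional on all pairs disagreeing, the bits $z_i$ are independent with odds $e^{2y_i}$. So $\Pr[F_k=1]-1/2$ is a positive multiple of (2) with $c=2$, and these $r$ functions of $\mathbf p$ are $\sigma$-independent.

Apply the circuit construction to $F_k$, pairing the cut of each input with the void cut. By (1), the resulting $mr=\Omega(W\ell)$ instances are pseudo-shattered for both scores. ∎

**Proof of Proposition 3.2.** Let $\psi=\sum_{\mathbf e}\psi_{\mathbf e}\mathbf p^{\mathbf e}$ have rational coefficients and degree at most $\gamma$. We construct an instance, with any prescribed encoding, whose tree size is $1$ if $\psi(\mathbf p)>0$ and $B$ otherwise.

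Introduce a variable $v_{\mathbf e}\in[-1,1]$ for each monomial of degree at most $\gamma$, and impose
$$v_{\mathbf 0}=\tfrac12,\qquad\sum_{\mathbf e}\psi_{\mathbf e}v_{\mathbf e}\le0.$$
For each $\mathbf e\ne\mathbf 0$, choose $i$ with $e_i>0$, and let $\mathbf e'$ be $\mathbf e$ with its $i$-th coordinate decreased by one. For each $\varsigma\in\{\pm1\}$, impose the rows $2\varsigma v_{\mathbf e}\le1$ and $2\varsigma(v_{\mathbf e}-v_{\mathbf e'})\le1$. Their CG cuts
$$C^0:\ \varsigma v_{\mathbf e}\le0,\qquad C^1:\ \varsigma(v_{\mathbf e}-v_{\mathbf e'})\le0$$
form a pair with label $i$.

The two aggregated cuts for $\mathbf e$ say that $v_{\mathbf e}=p_iv_{\mathbf e'}$. Together, all aggregated cuts force $v_{\mathbf e}=\mathbf p^{\mathbf e}/2$. These values lie in $[0,1/2]$, so they satisfy every row except possibly $\sum\psi_{\mathbf e}v_{\mathbf e}\le0$. That row holds exactly when $\psi(\mathbf p)\le0$. There is no integer point because $v_{\mathbf 0}=1/2$, so Lemma A.5 gives the required instance.

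The family of all these instances has type $(1,\gamma,0)$. For any $\sigma$, it contains the instances for $\pm\psi_1,\dots,\pm\psi_r$ from Lemma A.3, with each encoding $\mathbf x^j$. Lemma A.2 with $B_0=1$ completes the proof. ∎
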